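# Atom-only Distributed Online Learning in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional gradient step returns an atom of the feasible set, such as a signed coordinate, a spanning tree or a rank-one matrix. Distributed online conditional gradient methods compute these small objects but communicate dense dual vectors. We ask what is lost if learners may send nothing but atoms, and show that, given shared randomness, only an absolute constant is lost. This holds for every compact convex set in every dimension. On a network with $n$ nodes and diameter $\Delta$, our algorithm has expected regret $O(n(T^{3/4}+\sqrt{\Delta T}))$ with one linear optimization per learner per round and at most $\sqrt T$ atoms per edge over the whole run. With more linear optimizations it attains $O(n\sqrt{\Delta T})$. We prove that the number of atoms is optimal. We also prove that methods confined to the span of their gradients and atoms need quadratically more.

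## 1. Introduction

The conditional gradient method (Frank & Wolfe, 1956) has two attractions: linear optimization is often much cheaper than projection, and the extreme point that it returns, called an *atom*, often has a short description (Jaggi, 2013). Online learning has mainly used the first. Hazan & Kale (2012) obtained $O(T^{3/4})$ regret with one linear optimization per round, a rate now known to be optimal in high dimension (Weibel et al., 2026; Aggarwal, 2026). Zhang et al. (2017) brought this rate to networks with their distributed online conditional gradient (D-OCG) algorithm.

D-OCG makes no use of the second attraction. In its motivating application, learning a $d_1\times d_2$ matrix of bounded nuclear norm, a learner computes an atom of $d_1+d_2$ numbers and then transmits a dual variable of $d_1d_2$ numbers. Later work made such messages less frequent. Wan et al. (2020) use $O(\sqrt T)$ of them, and Wan et al. (2025) obtain $O(nT^{3/4})$ regret with $\tilde O(\rho^{-1/2}\sqrt T)$ of them, where $\rho$ is the spectral gap. Messages can also be compressed. With projections and a compressor of quality $\omega$, the regret is $\tilde O(\omega^{-1/2}n\rho^{-1/4}\sqrt T)$, which is tight in the worst case (Yang et al., 2026). For messages of one coordinate in $\mathbb R^d$, the factor $\omega^{-1/2}$ is $\sqrt d$.

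The closest work that exploits the domain is offline or stochastic. Bellet et al. (2015) exchange atoms in smooth sparse optimization. Acharya et al. (2019) sparsify iterates to learn linear models from i.i.d. data in $\ell_p$ and Schatten geometries. To our knowledge, the following question has not been considered: *on an arbitrary domain, with adversarial losses, can the answers of the linear optimization oracle be the only messages?*

We show that they can, and that one atom can stand in for one dual vector. The sender applies a shared random matrix $A$ to its gradient, calls the oracle on the result, and sends the answer. The receiver multiplies that atom by $A^\top$. This yields an unbiased gradient estimate with Gaussian noise whose level is *inversely* proportional to the Gaussian width of the domain. A suitably perturbed conditional gradient method loses an amount *directly* proportional to that width per unit of noise. The two factors cancel.

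The resulting algorithm matches the best regret bounds above with atoms in place of vectors. On the $\ell_1$ ball it attains the $T^{3/4}$ rate with $O(\sqrt T\log d)$ bits per edge in total, where Wan et al. (2020) send order $d\sqrt T$ real numbers.

## 2. Preliminaries

We define the problem, specify the communication model, and collect the Gaussian facts that we need.

### 2.1. Distributed Online Convex Optimization

There are $n\ge2$ learners on a known connected undirected graph of diameter $\Delta$. The domain $\mathcal K\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$. We translate a commonly known feasible point to the origin, so $\|x\|\le D$ on $\mathcal K$.

In round $t$, learner $i$ plays $x_i(t)\in\mathcal K$ and observes a subgradient $g_i(t)$ of its convex loss $f_{t,i}$ at that point, with $\|g_i(t)\|\le L$. It may then compute and send messages to its neighbors. Its regret against $x\in\mathcal K$ is

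$$R_T(x_i,x)=\sum_{t=1}^T\sum_{j=1}^n\big(f_{t,j}(x_i(t))-f_{t,j}(x)\big).$$

The learners share a source of randomness. The adversary may see all plays, messages and coins used so far, but no future coins.

### 2.2. Atom-only Protocols

The learners access $\mathcal K$ through a fixed measurable oracle that returns an extreme point

$$\mathrm{LO}(z)\in\arg\max_{x\in\mathcal K}\langle z,x\rangle .$$

In an **atom-only protocol**, every message is a single atom that the sender obtained from the oracle or from a neighbor. No coefficients or other data accompany it. If $\mathcal K$ is a polytope with $\nu$ labeled vertices, a message has $\lceil\log_2\nu\rceil$ bits.

### 2.3. Gaussian Width

Let $h(z)=\max_{x\in\mathcal K}\langle z,x\rangle$. This function is nonnegative, sublinear and $D$-Lipschitz. Throughout, $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$. The Gaussian width $w=\mathbb Eh(\xi)$ satisfies

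$$D^2\le2\pi w^2,\qquad \mathbb Eh(\xi)^2\le w^2+D^2. \tag{1}$$

The first bound follows by restricting the maximum to two points at distance $D$. The second is the Gaussian Poincaré inequality. We treat $w$, like $L$ and $D$, as known.

## 3. Atom-only Online Conditional Gradient

We state the algorithm, called A-OCG, and then analyze its regret.

### 3.1. Algorithm

The first ingredient turns a vector into an atom and back. Let $m=\lceil w^2/D^2\rceil$, and let $c_m$ be the expected norm of a standard Gaussian vector in $\mathbb R^m$. Comparison with the $\ell_1$ norm gives $c_m^2\ge2m/\pi$.

**Algorithm 1** Gaussian Atom Code

1. **Shared coins:** $\Xi,\Gamma\in\mathbb R^{m\times d}$ with independent $N(0,1)$ entries.
2. **Encode** $g$ with $\|g\|\le1$: draw $u=\pm g/\|g\|$ with probabilities $(1\pm\|g\|)/2$, using any fixed unit direction if $g=0$. Send $v=\mathrm{LO}(\Gamma^\top\Xi u)$.
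3. **Decode:** $\hat g=\Xi^\top\Gamma v/(wc_m)$.

The number $m$ is the critical dimension in Milman's (1971) form of Dvoretzky's theorem, below which random projections of $\mathcal K$ are nearly round. This explains why the code works, although our proof does not use that theorem. Related codes use a randomly rotated cube or simplex for mean estimation (Vargaftik et al., 2021; Isik et al., 2023). Decoding by a transpose is familiar from estimation with nonlinear measurements (Plan et al., 2017). Here the codebook is the feasible set itself.

The second ingredient is a conditional gradient routine with a fresh perturbation at each step.

**Algorithm 2** Perturbed Conditional Gradient, $\mathrm{PCG}(z,J)$

1. Set $x^0=0$.
2. For $k=1,\dots,J$, draw a shared standard Gaussian vector $\xi^k$ and set
$$v^k=\mathrm{LO}\big(z-x^{k-1}/\eta+\sigma\xi^k\big),\qquad x^k=x^{k-1}+\tfrac1k(v^k-x^{k-1}).$$
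3. Return $x^J$.

Gaussian smoothing of $h$ comes from perturbed-leader methods (Abernethy et al., 2014; Hazan & Minasyan, 2020). Our analysis of the routine uses the duality between conditional gradient and subgradient steps (Bach, 2015).

The network algorithm works in blocks, as in Wan et al. (2020). It interleaves three copies to absorb delays, as in Weinberger & Ordentlich (2002).

**Algorithm 3** Atom-only Online Conditional Gradient (**A-OCG**)

**Input:** block length $B$, oracle budget $M$ per round, and a constant $\kappa$.

**Initialize:** $N=T/B$, $\eta=D/(\kappa\sqrt N)$, $\sigma=\kappa D\sqrt N/w$, and $z_s=x_s=0$ for $s=1,2,3$.

In block $s=1,\dots,\lceil T/B\rceil$, the learners perform three tasks concurrently.

1. Every learner $i$ plays $x_s$ and accumulates $g_{s,i}=\frac1{LB}\sum_{t\in\text{block }s}g_i(t)$.
2. If $s\ge2$, they draw a shared uniform leader $I$ and fresh code coins in the first round. The leader encodes $g_{s-1,I}$, and the atom is relayed along a shortest-path tree rooted at $I$. At the end of the block, everyone decodes it as $\hat g_{s-1}$ and sets $z_{s+2}=z_{s-1}-\hat g_{s-1}$.
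3. If $s\ge3$, everyone computes $x_{s+1}=\mathrm{PCG}(z_{s+1},M(B-1))$ during rounds $2,\dots,B$ of the block.

### 3.2. Analysis

**Theorem 1.** *Let $M\ge1$ and $\max\{\Delta,2\}\le B\le T$ be integers, and let $\kappa=6$. A-OCG is an atom-only protocol in which each learner makes at most $M$ oracle calls per round. Each edge carries, and each learner receives, at most $T/B$ atoms in total. For every learner $i$,*

$$\mathbb E\max_{x\in\mathcal K}R_T(x_i,x)\le 85\,nLD\sqrt{BT}+\frac{2nLDT}{\sqrt{MB}}.$$

**Remark.**

(1) With $M=1$ and $B=\max\{\Delta,\lceil\sqrt T\rceil\}$, the regret is $O(nLD(T^{3/4}+\sqrt{\Delta T}))$, and each edge carries at most $\sqrt T$ atoms.

(2) With $M=\lceil T/B^2\rceil$, the regret is $O(nLDT/\sqrt Q)$ for $Q=T/B$ atoms. The smallest admissible $B$ gives $O(nLD\sqrt{\Delta T})$. Since $\Delta=O(\rho^{-1/2}\log n)$ (Chung et al., 1994), this recovers the bound $O(n\rho^{-1/4}\sqrt{T\log n})$ that Wan et al. (2025) obtain with projections and dense messages.

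(3) An estimate of $w$ within a factor of two changes only the constants. By (1) and Gaussian concentration, the average of $O(\log T)$ shared samples of $h(\xi)$ is such an estimate with probability $1-1/T$.

The proof uses only the following property of the code.

**Definition.** A code has **quality $\kappa$** if, for every $\|g\|\le1$, its output can be written as $\hat g=a+b$, possibly using auxiliary randomness, so that:

- **(C1)** $\|\mathbb Ea-g\|\le1/T$ and $\mathbb E\|a\|^2\le\kappa^2$.
- **(C2)** $\mathbb E\psi(b)\le\mathbb E\psi(\beta\xi)$ for every convex Lipschitz function $\psi$. Here $\beta\ge0$ is a scalar independent of $\xi$, its law does not depend on $g$, and $\mathbb E\beta^2\le\kappa^2D^2/w^2$.

The Euclidean norm of $b$ can be of order $D\sqrt d/w$, so the usual analysis of stochastic gradients would not give a dimension-free bound.

**Lemma 1.** *Algorithm 1 has quality $6$.*

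*Proof.* Since $\mathbb Eu=g$, we may condition on the unit vector $u$. Put $\zeta=\Xi u$, $y=\zeta/\|\zeta\|$ and $\gamma=\Gamma^\top y$.

Given $\zeta$, the vector $\gamma$ is standard Gaussian and independent of $(I-yy^\top)\Gamma$. The atom $v=\mathrm{LO}(\|\zeta\|\gamma)$ satisfies $\langle\gamma,v\rangle=h(\gamma)$. Hence

$$q:=\Gamma v=h(\gamma)\,y+(I-yy^\top)\Gamma v,$$

and given $(\zeta,\gamma)$, the last term has law $N(0,\|v\|^2(I-yy^\top))$. Thus the law of $\|q\|$ does not depend on $u$, and by (1),

$$\mathbb E\|q\|^2\le w^2+D^2+(m-1)D^2\le2mD^2 .$$

Next write $\Xi=\zeta u^\top+\Xi'$, where $\Xi'=\Xi(I-uu^\top)$ is independent of $(\zeta,\Gamma)$. Then

$$\Xi^\top q=\|\zeta\|\,h(\gamma)\,u+\Xi'^\top q .$$

Let $\theta\sim N(0,1)$ be independent of everything else, and set $\xi=\Xi'^\top q/\|q\|+\theta u$. If $q=0$, replace $q/\|q\|$ by a fixed unit vector. Given $(\zeta,\Gamma)$, the vector $\xi$ is standard Gaussian. We have $\hat g=a+\beta\xi$ with

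$$\beta=\frac{\|q\|}{wc_m},\qquad a=\Big(\frac{\|\zeta\|h(\gamma)}{wc_m}-\beta\theta\Big)u .$$

Here $\beta$ is independent of $\xi$ and $\mathbb E\beta^2\le\pi D^2/w^2$, which gives (C2). Since $\zeta$ and $\gamma$ are independent, $\mathbb E[a\mid u]=u$. Finally, (1) gives

$$\mathbb E\|a\|^2\le\frac\pi2\Big(1+\frac{D^2}{w^2}\Big)+\frac{\pi D^2}{w^2}\le\frac\pi2+3\pi^2<36 .\qquad\square$$

To learn from such estimates, we use a potential with one part for $a$ and another for $b$. Define

$$\phi(z)=\mathbb Eh(z+\sigma\xi),\qquad \Psi(z)=\min_{x\in\mathbb R^d}\Big\{\phi(z-x/\eta)+\frac{\|x\|^2}{2\eta}\Big\},$$

and let $x^*(z)$ be the unique minimizer. The function $\phi$ is convex and differentiable, with $\nabla\phi(z)=\mathbb E\,\mathrm{LO}(z+\sigma\xi)$. The optimality condition is therefore

$$x^*(z)=\nabla\phi\big(z-x^*(z)/\eta\big)\in\mathcal K. \tag{2}$$

We first show that Algorithm 2 approximates this point.

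**Lemma 2.** *The output of $\mathrm{PCG}(z,J)$ lies in $\mathcal K$ and satisfies $\mathbb E\|x^J-x^*(z)\|^2\le D^2/J$.*

*Proof.* The output is an average of atoms, so it is feasible. Write $x^*=x^*(z)$ and $\delta_k=x^k-x^*$. Then

$$k\delta_k=(k-1)\delta_{k-1}+(v^k-x^*).$$

By (2) and the monotonicity of $\nabla\phi$,

$$\mathbb E\big[\langle\delta_{k-1},v^k-x^*\rangle\mid x^{k-1}\big]=\big\langle\delta_{k-1},\nabla\phi(z-x^{k-1}/\eta)-\nabla\phi(z-x^*/\eta)\big\rangle\le0 .$$

Hence $k^2\mathbb E\|\delta_k\|^2\le(k-1)^2\mathbb E\|\delta_{k-1}\|^2+D^2$. Summing over $k$ proves the claim. $\square$

The next lemma controls the range of the potential and its change in one step.

**Lemma 3.** *We have $\Psi(0)\le\sigma w$ and $\Psi(z)\ge h(z)-D^2/(2\eta)$. If $\hat g=a+b$ satisfies (C1) and (C2), then for every fixed $z$,*

$$\mathbb E\Psi(z-\hat g)\le\Psi(z)-\langle\mathbb Ea,x^*(z)\rangle+\frac{\eta\kappa^2}2+\frac{\kappa^2D^2}{2\sigma w}.$$

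*Proof.* Taking $x=0$ gives $\Psi(0)\le\phi(0)=\sigma w$. Jensen's inequality gives $\phi\ge h$. So for all $x$ and all $p\in\mathcal K$,

$$\phi(z-x/\eta)+\frac{\|x\|^2}{2\eta}\ge\langle z,p\rangle-\frac{\langle x,p\rangle}\eta+\frac{\|x\|^2}{2\eta}\ge\langle z,p\rangle-\frac{D^2}{2\eta},$$

which is the second claim.

For the third, write $x^*=x^*(z)$ and $y=z-x^*/\eta$. Using the candidate $x^*-\eta a$ in the definition of $\Psi(z-a-b)$ gives

$$\Psi(z-\hat g)\le\phi(y-b)+\frac{\|x^*\|^2}{2\eta}-\langle a,x^*\rangle+\frac\eta2\|a\|^2 . \tag{3}$$

By (C2), the addition of independent Gaussians, and the sublinearity of $h$,

$$\begin{aligned}\mathbb E\phi(y-b)&\le\mathbb Eh\big(y+\sqrt{\sigma^2+\beta^2}\,\xi\big)\\&\le\phi(y)+w\,\mathbb E\big[\sqrt{\sigma^2+\beta^2}-\sigma\big]\le\phi(y)+\frac{w\,\mathbb E\beta^2}{2\sigma}.\end{aligned}$$

Take expectations in (3) and insert the bounds on $\mathbb E\|a\|^2$ and $\mathbb E\beta^2$. $\square$

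We can now bound the regret of one copy of the algorithm. This is where the width cancels.

**Lemma 4.** *Let $S\le N$, and let $g_1,\dots,g_S$ be adapted to a filtration $(\mathcal F_s)$. Suppose that $a_s$ and $b_s$ are $\mathcal F_{s+1}$-measurable and, given $\mathcal F_s$, satisfy (C1) and (C2) for $g_s$, with one fixed law of $\beta$. Put $z_1=0$ and $z_{s+1}=z_s-a_s-b_s$. With $\eta$ and $\sigma$ as in Algorithm 3,*

$$\mathbb E\max_{x\in\mathcal K}\sum_{s=1}^S\langle g_s,x^*(z_s)-x\rangle\le\frac92\kappa D\sqrt N+\frac{SD}T .$$

*Proof.* Let $g'_s=\mathbb E[a_s\mid\mathcal F_s]$. Replacing $g_s$ by $g_s'$ costs at most $SD/T$. Summing Lemma 3 over $s$ gives

$$\begin{aligned}\mathbb E\Big[\sum_s\langle g'_s,x^*(z_s)\rangle+h(z_{S+1})\Big]&\le\sigma w+\frac{D^2}{2\eta}+\frac{N\eta\kappa^2}2+\frac{N\kappa^2D^2}{2\sigma w}\\&=\frac52\kappa D\sqrt N .\end{aligned}\tag{4}$$

The comparator contributes

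$$h\Big(-\sum_sg'_s\Big)\le h(z_{S+1})+h\Big(\sum_s(a_s-g_s')\Big)+h\Big(\sum_sb_s\Big). \tag{5}$$

The vectors $a_s-g'_s$ are martingale differences with second moments at most $\kappa^2$. So the middle term has expectation at most $\kappa D\sqrt N$.

For the last term, let $(\beta_s,\xi_s)$ be independent copies of $(\beta,\xi)$. Define the convex Lipschitz functions $\psi_s(y)=\mathbb Eh(y+\sum_{k>s}\beta_k\xi_k)$. Applying (C2) conditionally on $\mathcal F_s$ gives

$$\mathbb E\psi_s(b_1+\dots+b_s)\le\mathbb E\psi_{s-1}(b_1+\dots+b_{s-1}).$$

Therefore

$$\mathbb Eh\Big(\sum_sb_s\Big)\le\psi_0(0)=w\,\mathbb E\Big(\sum_s\beta_s^2\Big)^{1/2}\le\kappa D\sqrt N .$$

Combining these two bounds with (4) and (5) proves the lemma. $\square$

**Proof of Theorem 1.** Since $B\ge\Delta$, each atom reaches all learners within the block in which it is sent. They use the same coins and oracle, so they hold the same $z_s$ and $x_s$. Encoding uses one call in the first round of a block, and PCG uses $M$ calls in each other round. At most $\lceil T/B\rceil-1\le T/B$ atoms are relayed, each along a tree.

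Let $\bar g_s=\frac1n\sum_jg_{s,j}$. By convexity,

$$R_T(x_i,x)\le nLB\sum_s\langle\bar g_s,x^*(z_s)-x\rangle+nLB\sum_s\langle\bar g_s,x_s-x^*(z_s)\rangle. \tag{6}$$

Condition on the history up to the end of block $s$. The leader and code coins for this block are still fresh. Averaging over the leader shows that $\hat g_s$ satisfies (C1) and (C2) for $\bar g_s$. For the final blocks, we generate $\hat g_s$ in the analysis only.

Each residue class of blocks modulo three has at most $\lceil T/(3B)\rceil\le N$ members, and there are at most $2T/B$ blocks in all. Applying Lemma 4 to each class bounds the expected maximum of the first term of (6) by

$$nLD\Big(\frac{27}2\kappa\sqrt{BT}+2\Big).$$

In the second term, $B\|\bar g_s\|$ is at most the length of block $s$. The first three blocks contribute at most $3nLDB$. By Lemma 2, the others contribute at most $nLDT/\sqrt{M(B-1)}$ in expectation. Since $2\le B\le T$, we have $3B+2\le4\sqrt{BT}$. Thus any code of quality $\kappa$ gives

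$$\mathbb E\max_{x\in\mathcal K}R_T(x_i,x)\le\Big(\frac{27}2\kappa+4\Big)nLD\sqrt{BT}+\frac{2nLDT}{\sqrt{MB}}. \tag{7}$$

Lemma 1 allows $\kappa=6$. $\square$

### 3.3. Coding in Nearly Linear Time

Algorithm 1 takes $O(md)$ arithmetic operations per message. For a polytope with $\nu$ vertices this is $O(d\log\nu)$, because $w\le D\sqrt{2\ln\nu}$. On the nuclear norm ball, however, $m$ has order $d_1+d_2$, and coding costs at least as much as a singular value decomposition. We can avoid this cost at the price of logarithmic factors.

**Theorem 2.** *There is an atom code of quality $O(\log^{3/2}(2dT))$ that uses one oracle call and $O(d\log(2d))$ arithmetic operations. With this code, Theorem 1 holds with $85$ replaced by $O(\log^{3/2}(2dT))$.*

*Proof.* We use randomized Hadamard transforms (Ailon & Chazelle, 2009) and randomized rounding, as in Suresh et al. (2017). Pad with zeros so that $d$ is a power of two, which changes neither $w$ nor $D$. Let $H$ be the symmetric orthogonal Hadamard matrix, and let $\circ$ denote the entrywise product.

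*The code.* The shared coins are uniform diagonal sign matrices $S_1,S_2$, a uniform permutation matrix $\Pi$, and a standard Gaussian vector $\zeta$. Put $U=\Pi HS_2$ and $\Lambda=\sqrt{2\ln(2dT)}$.

The sender computes $\mu=\sqrt d\,HS_1g/\Lambda$, and resets it to zero if $\|\mu\|_\infty>1$. By Hoeffding's inequality, a reset has probability at most $1/T$. The sender then draws $y\in\{\pm1\}^d$ with mean $\mu$. The message and its decoding are

$$v=\mathrm{LO}\big(U^\top(y\circ\zeta)\big),\qquad\hat g=\frac{\Lambda\sqrt d}w\,S_1H(\zeta\circ Uv).$$

*The decomposition.* The query $\gamma=U^\top(y\circ\zeta)$ is standard Gaussian given $(S_1,y,S_2,\Pi)$. Hence $(S_1,y)$, $S_2$, $\Pi$ and $\gamma$ are independent. Let $p=(HS_2\gamma)\circ(HS_2v)$. Its entries sum to $h(\gamma)$, and $\zeta\circ Uv=y\circ\Pi p$. With $X=\Pi p-\frac{h(\gamma)}d\mathbf 1$, we obtain $\hat g=a+b$, where

$$a=\frac{\Lambda h(\gamma)}{w\sqrt d}S_1Hy,\qquad b=\frac{\Lambda\sqrt d}wS_1H(y\circ X).$$

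We have $\mathbb E[a\mid S_1]=g$ when there is no reset, and $\mathbb E[a\mid S_1]=0$ otherwise. Also $\mathbb E\|a\|^2\le(1+2\pi)\Lambda^2$ by (1). This gives (C1).

*Gaussian domination.* Condition on $(S_1,y,S_2,\gamma)$, and index the coordinates by binary strings. Then $X$ is the average over all strings $l$ of the vectors $X^l$ defined by

$$X^l_k=(\Pi p)_k-(\Pi p)_{k\oplus l}.$$

For $l\ne0$, the vector $X^l$ is a combination of the $d/2$ orthonormal vectors $(e_k-e_{k\oplus l})/\sqrt2$, with coefficients bounded by $2\sqrt2\|p\|_\infty$. Swapping positions $k$ and $k\oplus l$ preserves the law of $\Pi$ and negates only one coefficient. So, given their absolute values, the coefficients have independent uniform signs.

For $\theta\sim N(0,1)$ we have $\operatorname{sign}\theta=\mathbb E[\sqrt{\pi/2}\,\theta\mid\operatorname{sign}\theta]$. By Jensen's inequality, replacing each sign by an independent copy of $\sqrt{\pi/2}\,\theta$ cannot decrease the expectation of a convex function. Neither can adding an independent centered Gaussian vector. Therefore

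$$\mathbb E\psi(X^l)\le\mathbb E\psi\big(2\sqrt\pi\,\|p\|_\infty\,\xi\big)$$

for every convex Lipschitz $\psi$. This also holds for $X^0=0$, and hence for the average $X$.

Since $S_1H\operatorname{diag}(y)$ is orthogonal, the comparison in (C2) holds with $\beta=2\sqrt{\pi d}\,\Lambda\|p\|_\infty/w$. This variable is a function of $(S_2,\gamma)$, so its law does not depend on $g$.

Finally, $HS_2\gamma$ is standard Gaussian. Because $v$ is independent of $S_2$, each entry of $HS_2v$ is subgaussian with variance proxy $D^2/d$. The Cauchy–Schwarz inequality and the standard bound for subgaussian maxima give

$$\mathbb E\|p\|_\infty^2\le\big(\mathbb E\|HS_2\gamma\|_\infty^4\;\mathbb E\|HS_2v\|_\infty^4\big)^{1/2}=O\big(D^2\log^2(2d)/d\big).$$

The quality is thus $O(\Lambda\log(2d))$, and (7) completes the proof. $\square$

In the multiclass problem of Zhang et al. (2017), regret $\tilde O(n(T^{3/4}+\sqrt{\Delta T}))$ therefore requires only one top singular vector computation and $\tilde O(d_1d_2)$ further operations per round. Each edge carries at most $\sqrt T$ rank-one matrices over the whole run.

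## 4. Lower Bounds

We now show that the number of atoms is optimal, and that the random directions in our queries serve a real purpose.

Call an atom-only protocol a **span protocol** if every query and every play of a learner lies in the linear span of its own subgradients and the atoms it has seen. The coefficients may be random and arbitrary. This class contains the direct ways of communicating by atoms, such as sending conditional gradient steps, or sampling atoms from an iterate.

**Theorem 3.** *Fix a graph and a learner $i$ that receives at most $Q\ge1$ atoms in total. Allow any number of oracle calls.*

*(a) On the unit $\ell_1$ ball in sufficiently high dimension, for every atom-only protocol there are fixed $1$-Lipschitz losses and a comparator $u$ such that*
$$\mathbb ER_T(x_i,u)\ge\frac{(n-1)T}{16\sqrt Q}.$$

*(b) If $Q\le T^2/8$, there is a polytope of diameter at most $2$, with an oracle, on which for every span protocol there are fixed $\sqrt2$-Lipschitz losses and a comparator $u$ such that*
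$$\mathbb ER_T(x_i,u)\ge\frac{(n-1)T}{16\,Q^{1/4}}.$$

**Remark.** Part (a) matches Remark (2) after Theorem 1. In the worst case, regret $O(nT^{3/4})$ therefore requires order $\sqrt T$ atoms, and span protocols require order $T$.

Part (a) is a counting argument of the kind used by Tsitsiklis & Luo (1987). Part (b) borrows its phases and the form of its loss from Aggarwal (2026), whose bound relies on a limited oracle budget. We replace the product body used there by a tree, on which learner $i$ gains nothing from oracle calls.

*Proof.* In both parts, learner $i$ has zero losses and all other learners have the same random loss. Averaging over the construction then gives a fixed sequence.

**(a)** Let $k=4Q$. Let $u$ equal $1/k$ on a uniformly random set of $k$ coordinates and zero elsewhere. The loss in every round is $\|x-u\|$.

Fix the protocol's coins. A received message is described by an atom, a sender and a round. So learner $i$ has at most $T(2dnT+1)^Q$ possible plays, and this collection does not depend on $u$.

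A feasible $x$ has at most $2k$ coordinates with value at least $1/(2k)$. If $\|x-u\|\le1/(4\sqrt k)$, then at least $3k/4=3Q$ of these lie in the support of $u$. For fixed $x$, this has probability at most $2^{2k}(k/d)^{3Q}$.

For large $d$, a union bound shows that with probability at least $1/2$, all possible plays are farther than $1/(4\sqrt k)=1/(8\sqrt Q)$ from $u$. The regret is always nonnegative, so (a) follows.

**(b)** Let $r=\lceil\sqrt{8Q}\rceil\le T$. Take orthonormal vectors $e_\alpha$ for binary strings $\alpha$ of lengths $1,\dots,r$, together with $e_{\alpha,l}$ for $|\alpha|=r$ and $1\le l\le4r$. Writing $\alpha|j$ for the prefix of length $j$, put

$$v_{\alpha,l}=\frac1{\sqrt r}\sum_{j=1}^re_{\alpha|j}+e_{\alpha,l}.$$

Let $\mathcal K$ be the convex hull of these points and $0$. The oracle returns $0$ whenever $0$ is a maximizer.

*Learner $i$ finds no new nonzero atom by itself.* Its query has the form $z=\sum\lambda_{\alpha,l}v_{\alpha,l}$, with $\lambda$ supported on atoms it has seen. For a prefix $\tau$, let $W(\tau)$ be the sum of the coefficients whose string extends $\tau$. Then

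$$\langle z,v_{\alpha,l}\rangle=\frac1r\sum_{j=1}^rW(\alpha|j)+\lambda_{\alpha,l}.$$

An atom $v_{\alpha,l}$ can be returned only if this value is positive. If it is unseen, there is then a last $j$ with $W(\alpha|j)>0$. Every prefix of positive weight has a child of positive weight. Descending from $\alpha|j$ through such children leads to a seen atom with a positive coefficient. That atom has a strictly larger value, so the unseen atom is not returned.

*The losses.* Draw $\alpha^*\in\{0,1\}^r$ uniformly, and let $P$ be the orthogonal projector onto the span of the vectors $e_{\alpha,l}$. Use $r$ phases of $\lfloor T/r\rfloor$ rounds, followed by zero losses. In phase $j$ the loss is

$$f_j(x)=\|Px\|-\langle e_{\alpha^*|j},x\rangle .$$

The comparator $u=\frac1{4r}\sum_lv_{\alpha^*,l}$ has $f_j(u)=-1/(2\sqrt r)$ for every $j$, and $f_j\ge-1/\sqrt r$ on $\mathcal K$.

*Counting useful atoms.* Let $N_j$ be the number of atoms with prefix $\alpha^*|j$ that learner $i$ has seen by the end of phase $j$, with $N_0=0$. If $N_j\le r$, every play $x=\sum\lambda_{\alpha,l}v_{\alpha,l}$ in that phase satisfies

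$$f_j(x)\ge\|\lambda\|-\sqrt{N_j/r}\,\|\lambda\|\ge0 .$$

Let $Q_j$ be the number of atoms it receives in phase $j$. The $j$-th bit of $\alpha^*$ is independent of the earlier phases, so

$$\mathbb EN_j\le\tfrac12\mathbb EN_{j-1}+\mathbb EQ_j.$$

Hence $\sum_j\mathbb EN_j\le2Q$, and the expected number of phases with $N_j>r$ is at most $2Q/r\le r/4$. Therefore

$$\mathbb ER_T(x_i,u)\ge(n-1)\Big\lfloor\frac Tr\Big\rfloor\Big(\frac r{2\sqrt r}-\frac r{4\sqrt r}\Big)\ge\frac{(n-1)T}{8\sqrt r}.$$

Since $r\le4\sqrt Q$, this proves (b). $\square$

## 5. Conclusion

For Lipschitz convex losses, the atoms of the conditional gradient method suffice as the only messages of a distributed online learner. On every compact convex domain they give the regret rates previously obtained with dense dual variables, using no more messages, and their number is optimal in the worst case. Our guarantees are in expectation, and the protocol uses shared randomness and relaying along trees. We do not know whether a deterministic protocol, or one based on gossip averaging, can achieve the same bounds.
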